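# The test error of invariant random features for an arbitrary compact group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic test error of ridge regression with group-averaged random features, for covariates uniform on the sphere or the hypercube. Mei, Misiakiewicz and Montanari treated groups of degeneracy $\alpha\le 1$, with sample size and width polynomially separated from each other and from their critical values. Except for the cyclic group, they required a polynomial activation. Our theorem holds for every sequence of closed subgroups of the orthogonal group and every relative scaling of sample size and width. On the sphere it allows nonsmooth activations such as ReLU. Its main hypothesis is that the ridge keeps the effective dimension below both the sample size and the width.

The answer involves two self-consistent weight functions, one on samples and one on neurons. A condition on the moments of the character of the group makes both functions asymptotically constant and gives a closed formula. For a group of order two, the closed formula is false. We also treat vanishing ridge, and recover the earlier theorem as a special case.

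## 1 Introduction

Suppose that we observe $n$ images, graphs or point clouds $x_i\in\mathbb R^d$, with labels $y_i=f_d(x_i)+\varepsilon_i$. We know that $f_d$ is unchanged by a group of transformations, such as shifts, relabelings or rotations. What test error does a model attain when this symmetry is built into it?

We work in the setting of [MMM21]. Let $\mathcal A_d$ be the sphere $\mathbb S^{d-1}(\sqrt d)$ or the hypercube $\{\pm1\}^d$, with uniform measure $\tau$. Let $\mathcal G_d$ be a closed subgroup of $O(d)$ that preserves $\mathcal A_d$, with Haar measure $\pi_d$. The target $f_d$ is $\mathcal G_d$-invariant. The covariates $x_1,\dots,x_n$ and the weights $w_1,\dots,w_N$ are independent with law $\tau$. The noise variables are i.i.d., independent of these, and centered with variance $\sigma_\varepsilon^2$.

*Invariant random feature models.* For an activation $\sigma$, put $\bar\sigma(x,w)=\int\sigma(\langle w,gx\rangle/\sqrt d)\,\pi_d(\mathrm dg)$. The estimator is

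$$
\hat f_\lambda=\frac1{\sqrt N}\sum_{j\le N}\hat c_j\,\bar\sigma(\cdot,w_j),\qquad
\hat c=\arg\min_c\Big\{\sum_{i\le n}\Big(y_i-\frac1{\sqrt N}\sum_{j\le N}c_j\bar\sigma(x_i,w_j)\Big)^2+\lambda\|c\|^2\Big\},\tag{1}
$$

with $\lambda=0$ understood as a limit. Its test error is $R(\lambda)=\|f_d-\hat f_\lambda\|_{L^2}^2$. We write $m=\min(n,N)$.

Let $\mathsf P_k$ be the projection onto the polynomials of degree $k$ that are orthogonal to all lower degrees. Let $B_k$ be the dimension of this space and $D_k$ the dimension of its invariant part. Collect an orthonormal basis of the invariant part in a vector $\psi_k(x)\in\mathbb R^{D_k}$. With $\xi_k$ the Gegenbauer coefficients of $\sigma$,

$$
\bar\sigma(x,w)=\sum_{k\ge0}\xi_k\,\psi_k(x)^{\mathsf T}\psi_k(w).\tag{2}
$$

The group has *degeneracy* $\alpha$ if $D_k\asymp d^{k-\alpha}$ for each $k\ge\alpha$. For $\alpha\le1$, the main theorem of [MMM21] gives $R(\lambda)\approx\|\mathsf P_{>\mathsf s}f_d\|^2$ when $d^{\mathsf s-\alpha+\delta}\le m\le d^{\mathsf s+1-\alpha-\delta}$ and $\max(n,N)\ge md^\delta$. Its proof shows that the diagonal of the invariant kernel concentrates. For a general group this concentration can fail. We do without it, and describe the group by the following numbers.

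**Definition 1** (Character moments). Put $M_k=\int|\operatorname{Tr}g|^k\,\pi_d(\mathrm dg)$ and $E_k=\min(D_k,\,1+M_{k-1})$.

Since $\int(\operatorname{Tr}g)^k\,\mathrm d\pi_d$ is the dimension of the space of invariant $k$-tensors, and $|\operatorname{Tr}g|\le d$, we have

$$
D_k\le M_k,\qquad M_j\le M_k^{j/k},\qquad M_k\le d^{k-j}M_j\qquad(j\le k).\tag{3}
$$

Our results are as follows.

**Test error for every group.** Theorem 1 gives $R(\lambda)$ up to $o_{d,\mathbb P}(1)$ with no structural assumption on $\mathcal G_d$. It includes the critical scalings $m\asymp D_k$ and $n\asymp N$.

**When the spectrum suffices.** Theorem 2 gives a condition on $(E_k)$ under which the answer depends on the model only through $(\xi_k,D_k)$. Proposition 1 shows that some such condition is necessary.

**Vanishing ridge and invariance gain.** Theorem 3 reaches $\lambda=0$, and Corollary 1 contains the theorem of [MMM21]. Corollary 2 shows that, for every group, $m\gg1+M_{\mathsf s}$ suffices to learn degree $\mathsf s$.

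| | [MMM21] | Theorem 1 |
|---|---|---|
| Group | degeneracy $\alpha\le1$ | any closed subgroup |
| Activation on the sphere | polynomial, or smooth for the cyclic group | measurable, with a growth bound |
| $m\asymp D_k$ or $n\asymp N$ | excluded | included |
| Kernel diagonal | concentrates | need not concentrate |

### 1.1 Related literature

**Invariant function estimation.** The dynamics of invariant kernel methods were studied in [GMY21], again for $\alpha\le1$. The papers [BVB21, TJ23] treat general groups, and give rates of convergence in fixed dimension. Characters are used in [DDKT25] to compute ranks of invariant kernels. Random features with general augmentation schemes are studied in [MDH26].

**Random features and kernel methods.** For the trivial group, the staircase behavior is due to [GMMM21, MMM22], and the critical scalings were analyzed in [MM22, XHM+22, HLM24]. General deterministic equivalents appear in [CM24, MS24, DLM24] under concentration assumptions on the features. The closed formula (10) below is that of [DLM24], where it is proved under a Hanson–Wright inequality for the eigenfunctions. Gaussian equivalence can fail because of the target when the loss is not quadratic [WHL+25]. The failure in Proposition 1 is caused by the group and occurs for the square loss.

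**Techniques.** Self-consistent leverage weights occur for one-sided row sampling in [NLLM25]. Our martingale interpolation follows an idea of [CM24]. Perturbing the objective by the test error and swapping samples one at a time are standard in universality proofs [HL22]. We also use a block linearization as in [MM22], the small-ball method [KM15], contractions in Wiener chaos [NP12], and a decoupling argument as in [MMM22].

## 2 Examples

**Example 1** (Images). The cyclic groups in one and two dimensions have degeneracy one, and $M_k=d^{k-1}$ for $k\ge1$.

**Example 2** (Graphs and sets). Any group of coordinate permutations is allowed, for instance the relabelings of the vertices of a graph. Here $M_k$ is the number of orbits on $k$-tuples of coordinates.

**Example 3** (Point clouds). Let $d=qr$, and let $O(q)$ act simultaneously on $r$ points of $\mathbb R^q$, with $\mathcal A_d$ the sphere. Then $D_k=0$ for odd $k$, while $D_k\asymp M_k\asymp r^k$ for fixed even $k\le r$. This group has no degeneracy.

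**Example 4** (A partial sign flip). On the sphere, take $\mathcal G_d=\{I,\operatorname{diag}(1,-1,\dots,-1)\}$. Then $\|\psi_3(x)\|^2/D_3$ is close to the square of the first coordinate $x^{(1)}$, so it does not concentrate.

## 3 Invariant random feature models

For $\lambda>0$ put $\gamma=n/\lambda$ and $s_k=\sqrt\gamma\,\xi_k$. Let $\mu_k$ be the Hermite coefficients of $\sigma$.

**Assumption 1.** As $d\to\infty$ we have $m\to\infty$, and the following hold.

(a) One of two cases applies.

- The activation $\sigma$ is a polynomial. We let $L$ be its degree.
- The space $\mathcal A_d$ is the sphere, and $\sigma$ is measurable with $\sigma(u)^2\le c_0e^{c_1u^2/2}$ for some $c_1<1$. For some fixed integer $p\ge2$,
$$
\gamma\le d^p,\qquad \gamma M_p\,d^{-p}\le Cm.\tag{4}
$$
We let $L=3p$.

(b) There are constants $C_0\ge1$ and $\delta_0>0$ such that

$$
\sum_{k\ge0}D_k\frac{s_k^2}{s_k^2+C_0}\le(\vartheta-\delta_0)\,m,\tag{5}
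$$

where $\vartheta=1$ on the sphere and $\vartheta=9^{-L}$ on the hypercube.

(c) The variables $f_d(x)^2$ and $\varepsilon^2$ are uniformly integrable in $d$.

The left side of (5) is the effective dimension at ridge $C_0\lambda$.

**Remark 3.1.** Suppose that $\gamma$ is at most polynomial in $d$ and that $\mu_k\ne0$ for infinitely many even $k$, as for ReLU. Then (4) follows from (5). See Appendix A.2.

We now define the limit. Let $\psi=(\psi_k)_{k\le L}$, let $S$ be the diagonal matrix equal to $s_k$ in degree $k$, and let $\kappa=\sum_{k>L}s_k^2D_k$. Let $\Omega=\Omega_1\sqcup\Omega_2$ be two copies of $(\mathcal A_d,\tau)$, one for samples and one for neurons. Put $v(z)=(\psi(z),0)$ and $n_z=n$ on $\Omega_1$. Put $v(z)=(0,\psi(z))$ and $n_z=N$ on $\Omega_2$. For $a:\Omega\to(0,1]$ define

$$
J=\begin{pmatrix}0&S\\-S&0\end{pmatrix},\qquad \Sigma=\int_\Omega a\,vv^{\mathsf T},\qquad G=(I+J\Sigma)^{-1}J,\tag{6}
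$$

$$
W(z,z')=\big(v(z)^{\mathsf T}Gv(z')\big)^2+\kappa\,\mathbf 1\{z,z'\text{ lie in different copies}\}.
$$

Consider the equations

$$
\frac1{a(z)}=1+\frac1{n_z}\int_\Omega W(z,z')a(z')\,\mathrm dz',\qquad
h(z)=\mathbf 1_{\Omega_1}(z)+\frac{a(z)^2}{n_z}\int_\Omega W(z,z')h(z')\,\mathrm dz'.\tag{7}
$$

Identify invariant polynomials with their coefficient vectors. Set $(\bar\theta,\bar\eta)=G\int_{\Omega_1}af_d\,v$ and

$$
\mathsf R=\int_{\Omega_1}\big[(f_d-\bar\theta)^2+\sigma_\varepsilon^2\big]h+\int_{\Omega_2}\bar\eta^2\,h-\sigma_\varepsilon^2.\tag{8}
$$

The polynomial $\bar\theta$ is the population ridge estimator when samples and neurons are reweighted by $a$. The function $h$ records how sampling amplifies its residuals.

**Theorem 1** (Test error for an arbitrary group). *Let $(\mathcal G_d)$ be any sequence of closed subgroups of $O(d)$ preserving $\mathcal A_d$, and let Assumption 1 hold. Then (7) has a unique continuous solution $(a,h)$, it satisfies $h\ge\mathbf 1_{\Omega_1}$, and*

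$$
R(\lambda)=\mathsf R+o_{d,\mathbb P}(1).
$$

For the closed form, put $u_k=\xi_k^2/(\xi_k^2+\nu)$ and $T_j=\sum_kD_ku_k^j$. Here $\nu$ is the unique solution, subject to $T_1<m$, of

$$
\nu\,(1-T_1/n)(1-T_1/N)=\lambda/n.\tag{9}
$$

With $\chi=(T_1-T_2)/(N-T_2)$, define

$$
\mathsf R_0=\frac{\sigma_\varepsilon^2+\sum_k\big[(1-u_k)^2+\chi u_k(1-u_k)\big]\|\mathsf P_kf_d\|^2}{1-\big[T_2+\chi(T_1-T_2)\big]/n}-\sigma_\varepsilon^2.\tag{10}
$$

**Theorem 2** (Closed form). *Under Assumption 1, suppose that*

$$
\max_{1\le k\le L}\ \min(1,s_k^2)\,E_k=o(m).\tag{11}
$$

*Then $\mathsf R=\mathsf R_0+o(1)$. In Examples 1, 2 and 3, condition (11) follows from Assumption 1.*

**Theorem 3** (Vanishing ridge). *Let Assumption 1 hold at ridge $\lambda_0$. Suppose that, for some fixed $k\ge1$ and $\delta>0$,*

$$
s_k^2D_k\ge\delta m,\qquad D_k\ge m^\delta\max(m,E_k),\tag{12}
$$

*with $s_k$ computed at $\lambda_0$. There is a constant $C$ such that, if $\max(n,N)\ge Cm$, then with probability tending to one*

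$$
\|\hat f_\lambda-\hat f_{\lambda'}\|_{L^2}\le C\lambda'/\lambda_0\qquad\text{for all }0\le\lambda\le\lambda'\le\lambda_0.
$$

In the next two corollaries, $m\to\infty$ and Assumption 1(c) holds. The activation is a polynomial or, on the sphere, any function with the growth bound in Assumption 1(a).

**Corollary 1** (Degeneracy $\alpha\le1$). *Let $\mathcal G_d$ have degeneracy $\alpha\le1$, let $m\le d^C$, and put $\lambda_0=d^{-\alpha}n/m$.*

*(a) If $\lambda\asymp\lambda_0$, then $R(\lambda)=\mathsf R_0+o_{d,\mathbb P}(1)$.*

*(b) Suppose that $d^{\mathsf s-\alpha}\ll m\ll d^{\mathsf s+1-\alpha}$, that $\max(n,N)\gg m$, and that $\mu_0,\dots,\mu_{\mathsf s}\ne0$. Then $R(\lambda)=\|\mathsf P_{>\mathsf s}f_d\|^2+o_{d,\mathbb P}(1)$ for $\lambda\asymp\lambda_0$. This extends to all $0\le\lambda\le C\lambda_0$ if $\mu_k\ne0$ and $m^{1+\delta}\le d^{k-\alpha}$ for some fixed $k$ and $\delta>0$.*

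Our $\lambda$ is $d^{-\alpha}$ times the ridge of [MMM21]. After normalizing $\|f_d\|_{L^{2+\eta}}^2+\sigma_\varepsilon^2=1$, part (b) therefore contains their Theorem 1 whenever $m\to\infty$.

**Corollary 2** (Invariance gain for every group). *Let $\mathsf s\ge1$ and $\mu_0,\dots,\mu_{\mathsf s}\ne0$, and suppose that $m\gg1+M_{\mathsf s}$. If $1\ll\gamma d^{-\mathsf s}\ll\min\{d,\ m/(1+M_{\mathsf s})\}$, then $R(\lambda)=\|\mathsf P_{>\mathsf s}f_d\|^2+o_{d,\mathbb P}(1)$.*

**Remark 3.2.** We give no rate of convergence. We do not treat nonpolynomial activations on the hypercube, or $\lambda=0$ near $n=N$.

## 4 Invariant kernel machines

Kernel ridge regression with the kernel $H(x,x')=\mathbb E_w[\bar\sigma(x,w)\bar\sigma(x',w)]$ is the case $N=\infty$. All results of Section 3 hold for it, with $1/N=0$. In particular $a=1$ and $h=0$ on $\Omega_2$, and $\chi=0$.

Indeed, fix $d$, $n$ and $\lambda>0$. As $N\to\infty$, the estimator (1) converges almost surely to the kernel estimator by the law of large numbers. The solution of (7) is continuous in $1/N$, by the contraction argument of Appendix D. It remains to let $N(d)$ grow sufficiently fast. In Theorem 3, the value $\lambda=0$ is then obtained as a limit.

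## 5 Comparison with the spectral formula

For general groups, neither the weight functions nor a restriction on the ridge can be dropped.

**Proposition 1.** *Take the group of Example 4 and $\sigma(u)=1+u^3-3u$.*

*(a) Let $n=d$, $N=d^2$, $\lambda=18/d$ and $f_d(x)=(x^{(1)})^2-1$. Then Assumption 1 holds and $\mathsf R_0\to2$, but*

$$
R(\lambda)\ge2+b^2-o_{d,\mathbb P}(1),\qquad b=\frac1{\mathbb E(1+\mathsf g^2)^{-1}}-2\ne0,
$$

*where $\mathsf g$ is standard Gaussian.*

*(b) Let $N=\infty$, $\lambda=0$ and $f_d=0$, with standard Gaussian noise. If $n\to\infty$ slowly enough, no deterministic sequence $r_d$ satisfies $R(0)-r_d=o_{d,\mathbb P}(1)$.*

## A Some details in the main text

### A.1 Intuition for the proof of Theorem 1

A new sample with residual $r$ and leverage $\ell$ changes the optimal value of the ridge problem in proportion to $r^2/(1+\ell)$. On average it therefore acts like a small multiple of the population measure, reweighted by $a=1/(1+\ell)$. A new neuron acts in the same way on the dual problem.

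We start from the reweighted population problem and insert the random points one at a time. At each fixed point $z$, the leverage $\ell(z)$ is then nearly a martingale with small increments. It stays close to its initial value whether or not it is constant in $z$.

### A.2 The examples and Remark 3.1

Suppose that $M_k\le C_kD_k$ whenever $D_k\ge1$. Then (3) gives $E_k\le CD_k^{1-1/k}$. By (5),

$$
\min(1,s_k^2)E_k\le C\big(\min(1,s_k^2)D_k\big)^{1-1/k}\le Cm^{1-1/k},
$$

which proves (11).

For a permutation group, the orbit sums of squarefree monomials of degree $j$ are orthogonal invariant elements of the range of $\mathsf P_j$. Counting orbits on tuples and using (3),

$$
1\le M_k\le C\sum_{j\le k}D_j\le C\big(D_k+M_k^{1-1/k}\big).
$$

Hence $M_k\le C(1+D_k)$, as required.

For point clouds, $-I\in\mathcal G_d$, so $D_k=0$ for odd $k$. For even $k$, the $O(q)$-invariant $k$-tensors are spanned by pairings, so $M_k\le(k-1)!!\,r^k$. Products of $k/2$ inner products among $k$ distinct points give $D_k\ge\binom rk$. Again $M_k\le C(1+D_k)$.

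For Remark 3.1, choose an even $p$ with $\mu_p\ne0$ and $\gamma\le d^{p/2}$. The Gegenbauer coefficient bounds in Appendix F give $Q_p(u)\ge u^p/2-Cd^{-p/2}$. By (22) and Jensen's inequality, $M_p\le C(D_p+d^{p/2})$. Since $s_p\to0$, condition (5) gives $\gamma d^{-p}D_p\le Cm$. These two bounds imply (4).

### A.3 Proof of Corollaries 1 and 2

*Corollary 1.* The invariant symmetric 2-tensors form a space of dimension $\frac12\big(M_2+\int\operatorname{Tr}g^2\,\mathrm d\pi_d\big)$, and this is at most $D_2+d$. Thus $M_2\le2D_2+3d\le Cd^{2-\alpha}$. By (3),

$$
E_1\le2,\qquad E_k\le CD_kd^{-1/2}\quad(k\ge2).
$$

For $\lambda\asymp\lambda_0$ we have $\gamma\asymp md^\alpha$, so (4) holds for large $p$. Together with Lemma 3, the degeneracy gives $\sum_{k\ge1}s_k^2D_k\le Cm$. Hence (5) holds for large $C_0$, and (11) holds. This proves (a).

In (b), $\nu\asymp1/\gamma$ by the proof of Theorem 2. So $u_k\to1$ for $k\le\mathsf s$, and $\sup_{k>\mathsf s}u_k\to0$. It follows that $T_2=o(m)$. Also $\chi\le1$ and $\chi T_1/n=O(m^2/(nN))\to0$. Therefore $\mathsf R_0=\|\mathsf P_{>\mathsf s}f_d\|^2+o(1)$.

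The last hypothesis in (b) implies (12), with a smaller $\delta$. Pass to a subsequence on which $\lambda/\lambda_0$ converges. If the limit is zero, compare $\lambda$ with $\lambda'=\delta'\lambda_0$ by Theorem 3, and then let $\delta'\to0$. ∎

*Corollary 2.* Take $p=\mathsf s+1$. By (3) and Lemma 3,

$$
\sum_kD_k\min(1,s_k^2)\le C\gamma d^{-\mathsf s}(1+M_{\mathsf s})=o(m).
$$

Thus (4), (5) and (11) hold. Since $\nu\ge1/\gamma$, we get $T_1=o(m)$, and then $\nu\gamma\to1$. Formula (10) gives the claim. ∎

### A.4 Proof of Proposition 1

Here $\xi_0=1$, $\xi_1^2=O(d^{-3})$, $\xi_2=0$, $\xi_3^2B_3\to6$ and $D_1=1$. The nontrivial group element satisfies $\langle x,gx\rangle/d=-1+2(x^{(1)})^2/d$. Since $Q_3$ is odd and $Q_3'(1)\to3$, formula (22) shows that $H'=H-1$ satisfies

$$
d\,H'(x,x)=18(x^{(1)})^2+o_{L^1}(1),\qquad \mathbb E\,H'(x,x')^2=O(d^{-4}).
$$

(a) We have $\sum_{k\ge1}s_k^2D_k=(1+o(1))n$, so (5) holds with $C_0=3$. Also $s_0\to\infty$ and $s_1,s_3\to0$. Since $\mathsf P_0f_d=0$, formula (10) gives $\mathsf R_0\to2$.

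Apply the expansion (19), with $J_0$ the part of degree zero. On $\Omega_2$ it gives $\int(1/a-1)=O(n/N)$, so $\Sigma_2\to I$ by (13). On $\Omega_1$ it then gives $1/a=1+(x^{(1)})^2+o_{L^1}(1)$.

Since $\|G-G^0\|_{\rm op}\to0$ and $s_0\to\infty$, the polynomial $\bar\theta$ converges in $L^2$ to the constant $\lim\int af_d/\int a=b$. Jensen's inequality shows that $b\ne0$. Finally, $h\ge\mathbf 1_{\Omega_1}$ gives $\mathsf R\ge\|f_d-\bar\theta\|^2\to2+b^2$.

(b) Fix $n$ and let $d\to\infty$. The matrix $d\,H'(x_i,x_j)$ converges in law to $18\operatorname{diag}(\mathsf g_i^2)$, with $\mathsf g_i$ independent standard Gaussians. The interpolation coefficients are $O_{d,\mathbb P}(d)$, so the nonconstant part of $\hat f_0$ vanishes in $L^2$. By the Sherman–Morrison formula, the constant part converges in law to $\sum\varepsilon_i\mathsf g_i^{-2}/\sum\mathsf g_i^{-2}$.

Hence $R(0)$ converges in law to $\mathsf g^2U_n$, where $U_n=\sum\mathsf g_i^{-4}/(\sum\mathsf g_i^{-2})^2$ is independent of $\mathsf g$. Both $\max\mathsf g_i^{-2}$ and $\sum\mathsf g_i^{-2}$ have order $n^2$ in probability, so $U_n$ stays bounded away from zero in probability. A diagonal choice of $n(d)$ finishes the proof. ∎

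## B Proof of the main theorems

### B.1 Notations

Constants $c,C$ do not depend on $d$. We write "w.h.p." for "with probability tending to one", and $\|\cdot\|_*$ for the trace norm. Put $n_1=n$, $n_2=N$ and $\phi(x)=x/(1+x)$. Subscripts $\le K$ and $>K$ denote restriction to those degrees. For $\Lambda\succeq0$ set

$$
\|\theta\|_\Lambda=\inf\{\|b\|:\theta=\Lambda^{1/2}b\},\qquad (A+\Lambda^{-1})^{-1}=\Lambda^{1/2}(I+\Lambda^{1/2}A\Lambda^{1/2})^{-1}\Lambda^{1/2}.
$$

In the *model at level $K$*, the objects $\psi,S,v,J$ are built from the degrees up to $K$. For fixed $K$, hypercontractivity gives

$$
\Big\|\int b\,\psi\psi^{\mathsf T}\mathrm d\tau\Big\|_{\rm op}\le C_K\|b\|_{L^2}.\tag{13}
$$

The *full model* has level $L$ if $\sigma$ is a polynomial. Otherwise it has a level $K'(d)\to\infty$. We take $K'$ so large that truncating (2) changes each of the following by $o_{d,\mathbb P}(1)$ in norm:

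- the estimator at the ridge of Assumption 1;
- the matrix $Z=\sqrt{\gamma/(nN)}\,(\bar\sigma(x_i,w_j))_{ij}$;
- the map $F:c\mapsto\sqrt{\gamma/N}\sum_jc_j\bar\sigma(\cdot,w_j)$.

This is possible because (2) converges in $L^2$ for each $d$. All matrices below are therefore finite.

Let $\tau_1$ be the law of $(v,y)$ for a sample, and $\tau_2$ the law of $(v,0)$ for a neuron. Let $\hat\tau_i$ be the empirical measures and $\hat\Sigma_i=\int\psi\psi^{\mathsf T}\mathrm d\hat\tau_i$. For $t\in[0,1]^2$ put

$$
\hat\rho_t=\sum_{i=1,2}(\hat\tau_i+t_i\tau_i),\qquad \rho_{a,t}=\sum_{i=1,2}(a+t_i)\tau_i.
$$

More generally, let $\rho$ be a finite measure on pairs $(v,y)$, where $v$ lies in one of the two blocks and $y=0$ in the second block. Let $\omega=1$ on the first block and $\omega=-1$ on the second. Put $\Sigma=\int vv^{\mathsf T}\mathrm d\rho=\operatorname{diag}(\Sigma_1,\Sigma_2)$ and $G=(I+J\Sigma)^{-1}J$. The inverse exists because $J\Sigma$ has purely imaginary spectrum.

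We use two kinds of *observables*, both of the form $X=\int r^2\,\mathrm d\rho$:

- $\Phi$, defined by $\zeta=G\int yv\,\mathrm d\rho$ and $r=y-v^{\mathsf T}\zeta$;
- $X_u$, for a vector $u$ in one block, defined by $\zeta=Gu$ and $r=-v^{\mathsf T}\zeta$.

**Lemma 1** (Resolvent identities).

*(a) We have $G_{21}=-G_{12}^{\mathsf T}$ and*

$$
G^{\mathsf T}\Sigma G=G\Sigma G^{\mathsf T}=\operatorname{diag}(G_{11},G_{22}),\qquad G_{11}=\big(\Sigma_1+(S\Sigma_2S)^{-1}\big)^{-1}\preceq S\Sigma_2S.\tag{14}
$$

*The symmetric formula holds for $G_{22}$, and $\|G\|_{\rm op}\le1/\lambda_{\min}(\Sigma)$.*

*(b) We have $X_u=u^{\mathsf T}Gu$. With $q=\int yv\,\mathrm d\rho$, we have $\Phi=\int y^2\mathrm d\rho-q^{\mathsf T}Gq\le\int y^2\mathrm d\rho$. The vector $\zeta$ associated with $\Phi$ satisfies $\|\zeta_1\|_{S\Sigma_2S}^2+\|\zeta_2\|^2_{S\Sigma_1S}\le\Phi$.*

*(c) In the direction of a measure $\rho'$, we have $\dot\zeta=G\int vr\,\mathrm d\rho'$ and $\dot X=\pm\int\omega r^2\mathrm d\rho'$. The sign depends only on the observable, and is $+$ for $\Phi$. Adding an atom of mass $1/n$ changes $X$ by $\pm\omega r^2/(n+v^{\mathsf T}Gv)$. Adding a measure $0\le\rho'\le\delta\rho$, with $\delta\le1$, changes $X$ by $\pm\int\omega r^2\mathrm d\rho'+O(\delta^2X)$.*

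*Proof.* By continuity we may assume that $S$ is invertible, so that $G^{-1}=J^{-1}+\Sigma$ with $J^{-1}$ skew. Then $G+G^{\mathsf T}=2G^{\mathsf T}\Sigma G=2G\Sigma G^{\mathsf T}$. Moreover, $G^{\mathsf T}$ is the conjugate of $G$ by $\operatorname{diag}(I,-I)$. With the Schur complement formula, this gives (a).

Part (b) follows from (14) and the identity $\zeta=J\int vr\,\mathrm d\rho$.

In (c), the derivatives follow from $\dot G=-G\dot\Sigma G$, and the atom formula from Sherman–Morrison. Along $\rho+s\rho'$, identity (14) gives $\int\dot r^2\,\mathrm d(\rho+s\rho')=-\int\dot r\,r\,\mathrm d\rho'$. Hence $\|\dot r\|_{L^2(\rho)}\le\delta\|r\|_{L^2(\rho)}$. Integrating $\dot X$ gives the last claim. ∎

For $\rho=\hat\rho_0$, the vector $\zeta_1$ minimizes $\int(y-\theta)^2\mathrm d\hat\tau_1+\|\theta\|^2_{S\hat\Sigma_2S}$. It is therefore the estimator (1).

### B.2 Main propositions

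The following three results are proved in Appendices D and E. The first two use Assumption 1.

**Proposition 2** (Fixed point). *Work at level $L$. For $t\in[0,1]^2$ and $\kappa'\in[0,\kappa]$, the equation*

$$
\frac1{a(z)}=1+\ell_a(z),\qquad \ell_a(z)=\frac1{n_i}\Big[v(z)^{\mathsf T}G(\rho_{a,t})v(z)+\kappa'\int_{\Omega_{3-i}}(a+t_{3-i})\Big]\quad(z\in\Omega_i)\tag{15}
$$

*has a unique continuous solution $a:\Omega\to(0,1]$. It satisfies $\int1/a\le C$ and $\Sigma\succeq cI$.*

*The function $\mathsf F(t,\kappa')=\Phi(\rho_{a,t})$ has first and second derivatives in $(t,\kappa'/m)$ bounded by $C$.*

*At $(t,\kappa')=(0,\kappa)$, equation (15) is the first equation in (7). The second equation in (7) has a unique continuous solution, $\mathbf 1_{\Omega_1}\le h\le C$, and $\partial_{t_1}\mathsf F=\mathsf R+\sigma_\varepsilon^2$.*

**Proposition 3** (Lower bound). *In the full model, w.h.p., for $i=1,2$ and all $\theta$,*

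$$
\|\theta\|^2\le C\big(\theta^{\mathsf T}\hat\Sigma_i\theta+\|\theta\|^2_{S(\hat\Sigma_{3-i}+I)S}\big).
$$

**Proposition 4** (Replacement). *Fix a level $K$ and $t_1,t_2>0$, and assume $|y|\le Y$. For a deterministic $a:\Omega\to[0,1]$, let*

$$
e_0=\big\|a-\big(1+v^{\mathsf T}G(\rho_{a,t})v/n_z\big)^{-1}\big\|_{L^2(\Omega)}.
$$

*Then $\|\Phi(\hat\rho_t)-\Phi(\rho_{a,t})\|_{L^2(\mathbb P)}\le C_{K,t,Y}\,(m^{-1/2}+e_0)$.*

### B.3 Proof of Theorem 1

**Step 1. Reduction to bounded labels.** The estimator is linear in the labels. By Proposition 3 and Lemma 1(b), w.h.p. $\|\hat f_\lambda\|^2\le Cn^{-1}\sum y_i^2$ for every label vector. By Proposition 2, $\mathsf R+\sigma_\varepsilon^2$ is a uniformly bounded quadratic form in $(f_d,\sigma_\varepsilon)$. By Assumption 1(c), we may therefore truncate $f_d$, and truncate and recenter the noise. From now on $|y|\le Y$.

**Step 2. The test error as a difference quotient.** Write $\Phi(t_1,t_2)=\Phi(\hat\rho_t)$ in the full model, and work on the event of Proposition 3. There $G_{11}\preceq CI$ and $\|\zeta\|\le C$ for all $t\in[0,1]^2$. Lemma 1(c) gives

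$$
\partial_{t_1}\Phi=\sigma_\varepsilon^2+\|f_d-\zeta_1\|^2,\qquad\|\partial_{t_1}\zeta_1\|\le C,\qquad|\partial_{t_2}\Phi|=\|\zeta_2\|^2\le C.
$$

Consequently, for $0<\delta\le1/2$,

$$
R(\lambda)+\sigma_\varepsilon^2=\frac{\Phi(2\delta,\delta^2)-\Phi(\delta,\delta^2)}{\delta}+O(\delta).\tag{16}
$$

By Proposition 2, the same relation holds between $\mathsf R$ and $\mathsf F(\cdot,\kappa)$. The constants do not depend on $\delta$. So it suffices to prove, for fixed $t_1,t_2>0$, that

$$
\Phi(\hat\rho_t)=\mathsf F(t,\kappa)+o_{d,\mathbb P}(1).\tag{17}
$$

For polynomial $\sigma$ this is Proposition 4 with $e_0=0$. We now treat the other case. Constants may depend on $t$.

**Step 3. Truncation at a fixed degree.** Fix $K\ge K_1\ge L$, and let $\epsilon_K\to0$ be as in Lemma 3. Replace $v$ by $v_{\le K}$ in the atoms of $\hat\rho_t$, one at a time, first for the samples and then for the neurons.

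Consider a sample step. Restrict to the event of Lemma 3 for $\hat\Sigma_2$, which depends only on the neurons. Compute $\theta=\zeta_1$ and $G$ with the current atom removed, so that they are independent of that atom. Since $t_1>0$, we have $\|\theta\|\le C$. By Lemmas 1 and 3,

$$
\|\theta_{>j}\|^2\le C\epsilon_j\quad(j=K_1,K),\qquad \int\ell_>\,\mathrm d\tau\le C\epsilon_K,\quad\text{where }\ell_>=\psi_{>K}^{\mathsf T}G_{11}\psi_{>K}/n.
$$

The two versions of the atom add $r^2/(n(1+\ell))$ and $r'^2/(n(1+\ell'))$ to $\Phi$. Here $r'-r=\theta_{>K}(x)$ and $|\sqrt\ell-\sqrt{\ell'}|\le\sqrt{\ell_>}$. Thus $n$ times their difference is at most

$$
|r^2-r'^2|+r^2\min(1,\sqrt{\ell_>}).
$$

Split $r=(y-\theta_{\le K_1})-\theta_{>K_1}$, and apply hypercontractivity to $\theta_{\le K_1}$. The last display then has mean at most $C\epsilon_{K_1}+C_{K_1}\sqrt{\epsilon_K}$.

The neuron steps are identical, on the event of Lemma 3 for $\hat\Sigma_1$. Truncating the samples only compresses $\hat\Sigma_1$, so the bounds of that lemma persist.

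After all the steps, the degrees above $K$ decouple from the rest. By (14), their contribution to $\Phi$ is $O(\|S_{>K}\|_{\rm op}^2)=o(1)$. Let $\Phi_K$ be the observable at level $K$. Choosing first $K_1$ and then $K$ large gives

$$
\lim_{K\to\infty}\limsup_{d\to\infty}\mathbb P\big(|\Phi(\hat\rho_t)-\Phi_K(\hat\rho_t)|>\delta\big)=0\qquad\text{for all }\delta>0.\tag{18}
$$

**Step 4. The degrees between $L$ and $K$.** Fix $K$ and put $\kappa_K=\sum_{L<k\le K}s_k^2D_k$. Let $a$ solve (15) with $\kappa'=\kappa_K$. We show that $e_0\to0$ at level $K$.

Split $J=J_0+J_1$ at degree $L$, and let $S'$ be the part of $S$ that appears in $J_1$. For the measure $\rho_{a,t}$, the matrix $G^0=(I+J_0\Sigma)^{-1}J_0$ is the level-$L$ resolvent padded with zeros. We have

$$
G-G^0=(I-G\Sigma)J_1(I-\Sigma G^0).
$$

Thus $\Delta=G-G^0$ satisfies $\Delta=J_1-\Delta\Sigma J_1+\Xi'$, with $\|\Xi'\|_*\le C\|J_1\|_{\rm op}\|G^0\|_*$. Since $\|J_1\|_{\rm op}\to0$, solving for $\Delta$ gives

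$$
G=G^0+J_1-J_1\Sigma J_1+\Xi,\qquad\|\Xi\|_*\le C\|J_1\|_{\rm op}\big(\|G^0\|_*+\|J_1\|_F^2\big).\tag{19}
$$

Here $\|J_1\|_F^2\le Cm$. Also $G^0=(I-G^0\Sigma)J_0$, so

$$
\|J_1\|_{\rm op}\|G^0\|_*\le C\sum_{k\le L}\gamma D_kd^{-k}\,d^{-(L+1-k)/2}.
$$

The terms with $k\ge p$ are $O(md^{-1/2})$, by (3) and (4). Those with $k<p$ are $O(1/d)$, because $\gamma\le d^p$ and $L=3p$. Hence $\int|v^{\mathsf T}\Xi v|\le\|\Xi\|_*=o(m)$.

On $\Omega_1$, the two middle terms of (19) contribute $\psi^{\mathsf T}S'\Sigma_2S'\psi$ to $v^{\mathsf T}Gv$. We have $S'\Sigma_2S'\preceq2S'^2$. Also $s_k^2E_k\le Cm/d$ for $L<k\le K$, by (3) and (4). By Lemma 2, this quadratic form has variance $O(m^2/d)$. Its mean is

$$
\int_{\Omega_2}(a+t_2)\,\psi^{\mathsf T}S'^2\psi=\kappa_K\int_{\Omega_2}(a+t_2)+o(m),
$$

again by Lemma 2. The same argument applies on $\Omega_2$. Comparing with (15), we obtain $e_0\to0$.

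**Step 5. Conclusion.** Since $\|G-G^0\|_{\rm op}\to0$, we have $\Phi_K(\rho_{a,t})=\mathsf F(t,\kappa_K)+o(1)$. Proposition 4 then gives $\Phi_K(\hat\rho_t)=\mathsf F(t,\kappa_K)+o_{d,\mathbb P}(1)$. By Lemma 3 and Proposition 2, $|\mathsf F(t,\kappa)-\mathsf F(t,\kappa_K)|\le C\epsilon_K$. Together with (18), this proves (17). ∎

### B.4 Proof of Theorem 2

**Step 1. The weights are nearly constant.** Work at level $L$ with $t=0$. Since $cI\preceq\Sigma\preceq I$, formula (14) gives $G_{ii}\preceq C\phi(S^2)$. By (5), $\operatorname{Tr}G$ and $\|G\|_F^2$ are $O(m)$.

Put $\Sigma_h=\int h\,vv^{\mathsf T}$. Then $0\preceq G\Sigma_hG^{\mathsf T}\preceq C\operatorname{diag}(G_{11},G_{22})$. On each copy, the two integrals in (7) equal $v^{\mathsf T}Gv$ and $v^{\mathsf T}G\Sigma_hG^{\mathsf T}v$, up to additive constants. By Lemma 2 and (11), both have variance $o(m^2)$. So there are constants $a_i\ge c$ and $h_i\le C$ such that $a-a_i\to0$ and $h-h_i\to0$ in $L^2(\Omega_i)$.

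**Step 2. The scalar equations.** Let $\bar\Sigma$ and $\bar G$ correspond to the constant weights $a_1,a_2$. By (13), $\Sigma-\bar\Sigma$ and $\Sigma_h-\operatorname{diag}(h_1I,h_2I)$ tend to zero in operator norm. Hence $G-\bar G=G(\bar\Sigma-\Sigma)\bar G$ has operator norm $o(1)$, Frobenius norm $o(\sqrt m)$ and trace norm $o(m)$.

Compute $u_k$ and $T_j$ at $\bar\nu=1/(\gamma a_1a_2)$. In degree $k$, the diagonal blocks of $\bar G$ are $u_k/a_1$ and $u_k/a_2$. The off-diagonal blocks have square $u_k(1-u_k)/(a_1a_2)$. The degrees above $L$ contribute $a_1a_2\kappa+o(m)$ to $T_1$, and $o(m)$ to $T_2$.

Put $b_i=h_i/a_i$. Averaging (7) gives, up to $o(1)$,

$$
a_i=1-\frac{T_1}{n_i},\qquad b_1=\frac1{a_1}+\frac{T_2b_1+(T_1-T_2)b_2}{n},\qquad b_2=\frac{T_2b_2+(T_1-T_2)b_1}{N}.
$$

The first relation shows that $\bar\nu$ solves (9) up to a factor $1+o(1)$. The left side of (9), divided by $\nu$, is increasing in $\nu$. Therefore $\bar\nu/\nu\to1$.

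The coefficients of the linear system for $(b_1,b_2)$ are nonnegative, with row sums $T_1/n_i\le1-c$. Hence, up to $o(1)$,

$$
b_2=\chi b_1,\qquad a_1b_1=\big(1-[T_2+\chi(T_1-T_2)]/n\big)^{-1}.
$$

Finally, (8) becomes

$$
\mathsf R+\sigma_\varepsilon^2=a_1b_1\Big(\sigma_\varepsilon^2+\sum_k(1-u_k)^2\|\mathsf P_kf_d\|^2\Big)+a_1b_2\sum_ku_k(1-u_k)\|\mathsf P_kf_d\|^2+o(1).
$$

This is (10). The examples were checked in Appendix A.2. ∎

### B.5 Proof of Theorem 3

Steps 1 and 2 bound the smallest singular value of $Z$ from below. This statement is symmetric in samples and neurons, so assume $m=n$ in those steps.

**Step 1. The Gram matrix of degree $k$.** Let $\Psi$ have rows $\psi_k(x_i)^{\mathsf T}$. By Lemma 2 and (12), $\|\psi_k\|^2/D_k$ has variance $O(m^{-\delta})$. Hypercontractivity gives

$$
\mathbb E\max_i\big|\|\psi_k(x_i)\|^2/D_k-1\big|\to0.
$$

Let $O$ be the off-diagonal part of $\Psi\Psi^{\mathsf T}$. Averaging over random subsets $\mathcal I$ of the rows gives $\mathbb E\|O\|_{\rm op}\le4\max_{\mathcal I}\mathbb E\|\Psi_{\mathcal I}\Psi_{\mathcal I^c}^{\mathsf T}\|_{\rm op}$.

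Condition on $\Psi_{\mathcal I^c}$, and let $\Pi$ project onto its row space, which has dimension at most $m$. Inequality (23) and hypercontractivity give $\mathbb E\|\Psi_{\mathcal I}\Pi\|_{\rm op}^2\le Cm^{1+\delta/2}$. Thus

$$
\mathbb E\|O\|_{\rm op}\le C\big[m^{1+\delta/2}(\mathbb E\|O\|_{\rm op}+2D_k)\big]^{1/2}.
$$

By (12), $\mathbb E\|O\|_{\rm op}=o(D_k)$. So $\Psi\Psi^{\mathsf T}\succeq D_kI/2$ w.h.p.

**Step 2. The feature matrix.** For $b\in\mathbb R^n$, put $\eta=n^{-1/2}S\sum_ib_i\psi(x_i)$ in the full model. By Step 1, (12) and Lemma 3, w.h.p. for all $b$,

$$
\|\eta\|^2\ge\delta\|b\|^2/2,\qquad\|\eta_{>K}\|^2\le C\epsilon_K\|b\|^2.
$$

Fix $K$ so that $\|\eta_{>K}\|^2\le\|\eta\|^2/2$. These vectors form a space of dimension $n$ that is independent of the neurons. If $N\ge Cn$, Lemma 5 gives $\|Z^{\mathsf T}b\|^2=N^{-1}\sum_j\eta(w_j)^2\ge c\|b\|^2$ for all $b$, w.h.p.

**Step 3. Conclusion.** These bounds, and Proposition 3, survive the $o_{d,\mathbb P}(1)$ perturbations of $Z$ and $F$ made in Appendix B.1. For the original model, therefore, w.h.p. all $m$ singular values of $Z$ are at least $c$, and $\|Fb\|^2\le C(\|Zb\|^2+\|b\|^2)$ for all $b\in\mathbb R^N$.

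Now $\hat f_\lambda=Fb_\lambda$, where $b_\lambda=(Z^{\mathsf T}Z+\lambda/\lambda_0)^{-1}Z^{\mathsf T}y/\sqrt n$. The singular value decomposition gives

$$
\|b_\lambda-b_{\lambda'}\|+\|Z(b_\lambda-b_{\lambda'})\|\le C(\lambda'/\lambda_0)\|y\|/\sqrt n.
$$

Finally, $\|y\|^2\le Cn$ w.h.p., by Assumption 1(c). ∎

## C Concentration for invariant polynomials

The first lemma bounds quadratic forms through the character of the group.

**Lemma 2.** *Fix a level $K$. If $A\succeq0$ has diagonal blocks $A_{kk}\preceq\beta_kI$, then for large $d$,*

$$
\operatorname{Var}(\psi^{\mathsf T}A\psi)\le C_K\operatorname{Tr}(A)\max_{1\le k\le K}\beta_kE_k.
$$

*Proof.* The range of $\mathsf P_k$ consists of the functions $\langle U,x^{\otimes k}\rangle$ with $U$ symmetric. On the sphere $U$ is traceless, and on the hypercube it vanishes at repeated indices. The squared $L^2$ norm is a constant multiple of $\|U\|_F^2$, and the constant tends to $k!$. The function is invariant exactly when $U$ is fixed by the projection $\Pi_k=\int g^{\otimes k}\mathrm d\pi_d$. Hence

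$$
A^{1/2}\psi(x)=\sum_kF_kx^{\otimes k},\qquad F_k^{\mathsf T}F_k\preceq C\beta_k\Pi_k,\qquad\|F_k\|_F^2\le C\operatorname{Tr}A_{kk}.
$$

Let $F_{k,r}$ be $F_k$ with $r$ tensor indices moved from the columns to the rows. We claim that, for $k\ge l$,

$$
\operatorname{Var}\langle F_kx^{\otimes k},F_lx^{\otimes l}\rangle\le C\sum_{r\le l,\ r<k}\|F_{k,r}^{\mathsf T}F_{l,r}\|_F^2.\tag{20}
$$

On the hypercube, group the pairs of monomials by the number $r$ of shared indices. Up to a combinatorial factor, the coefficient tensor of the $r$-th group is $F_{k,r}^{\mathsf T}F_{l,r}$ restricted to distinct indices. The term $r=k=l$ is constant. This gives (20).

For the sphere, first take $x$ standard Gaussian. A traceless tensor defines an element of the $k$-th Wiener chaos, so (20) follows from the product formula in Appendix F. Now condition on the direction of $x$. By homogeneity, the Gaussian variance is at least $[\mathbb E(\|x\|/\sqrt d)^{k+l}]^2\ge c$ times the spherical variance. This proves the claim.

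The matrix $F_{k,r}^{\mathsf T}F_{k,r}$ is a partial trace of $F_k^{\mathsf T}F_k$, and partial traces preserve order. Thus

$$
F_{k,r}^{\mathsf T}F_{k,r}\preceq C\beta_k\int(\operatorname{Tr}g)^r\,g^{\otimes(k-r)}\,\pi_d(\mathrm dg).
$$

For $r<k$ it follows that $\|F_{k,r}\|_{\rm op}^2\le C\beta_kM_r\le C\beta_k(1+M_{k-1})$. Also $\|F_{k,r}\|_{\rm op}^2\le\|F_k\|_F^2\le C\beta_kD_k$. Each term in (20) is therefore at most $C\beta_kE_k\operatorname{Tr}A$. ∎

The second lemma controls the high degrees on the sphere. Put $\epsilon_K=1/K+\sum_{k>K}\mu_k^2/k!$.

**Lemma 3.** *Assume the growth bound on $\sigma$, and let $\gamma\le d^p$ and $L=3p$. For fixed $K\ge L$,*

$$
\sum_{k>K}s_k^2D_k\le C\epsilon_K\,\gamma M_pd^{-p}+o(1).
$$

*Under (4), w.h.p. the matrices $S_{>K}(\hat\Sigma_i+I)S_{>K}$, for $i=1,2$, have operator norm at most $C\epsilon_K$ and trace at most $C\epsilon_Km$. The constant $C$ does not depend on $K$.*

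*Proof.* The Laplace integral in Appendix F gives $|Q_k(u)|\le C(|u|^L+d^{-L/2})$, uniformly in $k\ge L$. For each $g$, the variable $\langle x,gx\rangle/d$ has mean $\operatorname{Tr}g/d$ and variance $O(1/d)$. By hypercontractivity, its $L$-th absolute central moment is $O(d^{-L/2})$.

Put $H_{>K}(x,x')=\sum_{k>K}s_k^2\psi_k(x)^{\mathsf T}\psi_k(x')$. By (22) and (3), for large $d$,

$$
H_{>K}(x,x)\le C\epsilon_K\gamma M_pd^{-p}+\varsigma(x),\qquad \varsigma\ge0,\quad\int\varsigma\,\mathrm d\tau\le C\gamma d^{-L/2}\to0.
$$

This gives both trace bounds.

The operator norm of $S_{>K}\hat\Sigma_iS_{>K}$ equals that of the Gram matrix $(H_{>K}(z_j,z_l)/n_i)_{jl}$. Its diagonal entries are at most $C\epsilon_K+n_i^{-1}\sum_j\varsigma(z_j)$. Its off-diagonal part has expected squared Frobenius norm at most

$$
\sum_{k>K}s_k^4D_k\le C\gamma^2d^{-L-1}\to0.
$$

Finally, $\|S_{>K}\|_{\rm op}^2\le C\gamma d^{-L-1}\to0$. ∎

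## D The fixed point equations

*Proof of Proposition 2.* Note that $\kappa\le Cm$, by Lemma 3. Define $W$ with $\kappa'$ in place of $\kappa$, and write $t(z)=t_i$ on $\Omega_i$. By (14),

$$
\ell_a(z)=n_z^{-1}\int W(z,z')(a+t)(z')\,\mathrm dz'.
$$

This identifies (15) with the first equation in (7) at $(t,\kappa')=(0,\kappa)$.

**Step 1. Existence and uniqueness.** Consider the map $\mathcal T:\log a\mapsto-\log(1+\ell_a)$ on the nonpositive continuous functions on $\Omega$. By Lemma 1,

$$
D\mathcal T[b](z)=\frac{\omega(z)}{n_z(1+\ell_a(z))}\int W(z,z')\,(\omega ab)(z')\,\mathrm dz'.
$$

In the supremum norm, this operator has norm at most $\sup\phi(\ell_a)$. For fixed $d$, the function $\ell_a$ is bounded uniformly in $a$, since $G_{ii}\preceq2S^2$. So $\mathcal T$ is a contraction. Its unique fixed point is smooth in the parameters, by the implicit function theorem.

**Step 2. The bound on $\int1/a$.** We argue on $\Omega_1$; the other copy is symmetric. The same contraction argument solves the auxiliary equation

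$$
\frac1{a'}=1+\ell',\qquad\ell'=\frac{\psi^{\mathsf T}G'\psi}{n},\qquad G'=(\Sigma'+C_0S^{-2})^{-1},\qquad\Sigma'=\int a'\psi\psi^{\mathsf T}.
$$

Since $\Sigma'\preceq I$, condition (5) gives

$$
n\int\phi(\ell')=\operatorname{Tr}\Sigma'G'\le\operatorname{Tr}\phi(S^2/C_0)\le(\vartheta-\delta_0)n.
$$

By Lemma 4, this forces $\int\ell'\le C$.

Put $\delta=\min a/a'$, and suppose that $1/\delta>\max(2C_0,\,1+2\kappa/n)$. Then $\Sigma_1\succeq\delta\Sigma'$ and $S\Sigma_2S\preceq S^2/(\delta C_0)$, so $G_{11}\preceq G'/\delta$. It follows that

$$
1/a\le1+2\kappa/n+\ell'/\delta<1/(\delta a')
$$

everywhere. This contradicts the definition of $\delta$. Hence $a\ge ca'$ and $\int1/a\le C$.

**Step 3. Uniform stability.** Let $\theta$ be a polynomial of degree at most $L$ on either copy. Hypercontractivity and Markov's inequality give $\int_{\{a<\delta\}}\theta^2\le C\sqrt\delta\,\|\theta\|^2$ for all $\delta>0$. Thus $\|\theta\|^2\le C\int a^2\theta^2$. In particular $\Sigma\succeq cI$, and

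$$
\int W(z,z')\,\mathrm dz'\le C\int W(z,z')a(z')^2\,\mathrm dz'.\tag{21}
$$

At the fixed point, $D\mathcal T=\omega\mathcal Q\omega$, where $\mathcal Qb(z)=a(z)n_z^{-1}\int W(z,\cdot)\,ab$ is a positive operator. We have $\mathcal Q1\le1-a$, and (21) gives $\mathcal Qa\ge c\,\mathcal Q1$. Therefore

$$
\mathcal Q^21\le\mathcal Q1-\mathcal Qa\le1-c.
$$

So $(I-D\mathcal T)^{-1}$ is bounded in the supremum norm, uniformly in $d$.

**Step 4. Derivatives.** The first and second derivatives of $\Sigma$ in $(\log a,t)$ have bounded operator norm. By (14), $\|G\|_{\rm op}\le C$ and $\|Gv\|^2+\|G^{\mathsf T}v\|^2\le Cv^{\mathsf T}Gv$. Hence the first and second derivatives of $\ell_a(z)$ in $(\log a,t,\kappa'/m)$ are at most $C(1+\ell_a(z))$. Those of $\mathcal T$ are therefore bounded.

By Step 3 and implicit differentiation, $\log a$ has bounded first and second derivatives in $(t,\kappa'/m)$. So does $\mathsf F=\int y^2\mathrm d\rho_{a,t}-q^{\mathsf T}Gq$.

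At $(0,\kappa)$, put $h=\mathbf 1_{\Omega_1}+\omega\,\partial_{t_1}a$. Differentiating (15) gives the second equation in (7), which reads $h/a=\mathbf 1_{\Omega_1}/a+\mathcal Q(h/a)$. The Neumann series gives uniqueness and $h\ge\mathbf 1_{\Omega_1}$. The derivative bound gives $h\le C$. Finally, Lemma 1(c) gives

$$
\partial_{t_1}\mathsf F=\sum_i\int r^2h\,\mathrm d\tau_i=\mathsf R+\sigma_\varepsilon^2.\qquad∎
$$

## E From population measures to empirical measures

### E.1 Proof of Proposition 4

We may assume $m\ge1/\min(t_1,t_2)$, since $\Phi$ is bounded. Start from $\rho_{a,t}$ and make $n+N$ steps. At step $j$, on the appropriate copy $i$, replace $a\tau_i/n_i$ by an atom of mass $1/n_i$ at a fresh random point $z_j$. Write $n_{(j)}$ for this $n_i$. Then

$$
\sum_j1/n_{(j)}=2,\qquad\sum_j1/n_{(j)}^2\le2/m,
$$

and the final measure is $\hat\rho_t$.

Let $X_j$ and $G_j$ be an observable and the resolvent after step $j$. Put $a_j=(1+v^{\mathsf T}G_jv/n_z)^{-1}$ and $e_j=\|a_j-a\|_{L^2(\Omega)}\le\sqrt2$.

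Let $\rho^-$ be the measure after the removal at step $j$ and before the insertion. Denote its quantities by $X^-$, $r$ and $a^-$. We have $\rho^-\ge t_1\tau_1+t_2\tau_2$, so the removed measure is at most $\rho^-/(t_in_i)$. Lemma 1(c) gives

$$
X_j-X_{j-1}=\pm\frac1{n_{(j)}}\Big[(a^-r^2)(z_j)-\int ar^2\,\mathrm d\tau_i\Big]+O\big(X^-/n_{(j)}^2\big).
$$

It also gives $X^-=(1+O(1/m))X_{j-1}$ for every observable. In particular $\sup|a^--a_{j-1}|\le C/m$.

Take $X=X_u$. By hypercontractivity, $\|r\|_{L^4(\tau_i)}^2\le C\|r\|_{L^2(\tau_i)}^2\le CX_{j-1}$. Writing $\mathbb E_{j-1}$ for the conditional expectation given the earlier steps,

$$
|\mathbb E_{j-1}(X_j-X_{j-1})|\le\frac{CX_{j-1}}{n_{(j)}}\Big(e_{j-1}+\frac1m\Big),\qquad
\mathbb E_{j-1}(X_j-X_{j-1})^2\le\frac{CX_{j-1}^2}{n_{(j)}^2}.
$$

These bounds imply $\mathbb EX_j^2\le CX_0^2$. In particular, an observable that starts at zero stays there.

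Let $\delta_j$ be the supremum of $\|X_j/X_0-1\|_{L^2(\mathbb P)}$ over the observables $X_u$ with $X_0>0$. Taking $u=v(z)$ gives $\|a_j(z)-a_0(z)\|_{L^2(\mathbb P)}\le\delta_j$ for every $z$. Hence $\|e_j\|_{L^2(\mathbb P)}\le e_0+\sqrt2\,\delta_j$.

Split $X_j-X_0$ into its martingale part and its drift, and use $X_le_l\le X_0e_l+\sqrt2\,|X_l-X_0|$. We obtain

$$
\delta_j\le C(m^{-1/2}+e_0)+C\sum_{l\le j}\frac{\delta_{l-1}}{n_{(l)}}.
$$

By Gronwall's inequality, $\delta_j$ and $\|e_j\|_{L^2(\mathbb P)}$ are at most $C(m^{-1/2}+e_0)$.

Now take $X=\Phi$. Throughout the process $\Phi\le2Y^2$, so $\|r\|_{L^4(\tau_i)}\le C$. The two conditional bounds above therefore hold with $1$ in place of $X_{j-1}$ on their right sides. Summing them proves the proposition. ∎

### E.2 Proof of Proposition 3

By symmetry take $i=1$. Put $\Lambda=S(\hat\Sigma_2+I)S/(2C_0)$.

**Step 1. The effective dimension.** Let $V=\operatorname{Tr}\phi(\Lambda)$. Concavity and (5) give $\mathbb EV\le(\vartheta-\delta_0)m$.

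Let $b_jb_j^{\mathsf T}$ be the contribution of neuron $j$ to $\Lambda$. Deleting it decreases $V$ by at most $b_j^{\mathsf T}(I+\Lambda)^{-1}b_j$. These numbers are at most one, and their sum is at most $V$. The Efron–Stein inequality gives $\operatorname{Var}V\le\mathbb EV$. With Lemma 3, w.h.p.

$$
V\le(\vartheta-3\delta_0/4)n,\qquad\|\Lambda_{>L}\|_{\rm op}\le C,\qquad\operatorname{Tr}\Lambda_{>L}\le Cn.
$$

Condition on neurons with these properties.

**Step 2. A trace bound from most of the samples.** Fix $\delta>0$ and put $n'=\lceil(1-\delta_0/4)n\rceil$. Define

$$
\hat\Sigma'=\frac1n\sum_{i<n'}\psi(x_i)\psi(x_i)^{\mathsf T},\qquad G'=(\hat\Sigma'+\delta I+\Lambda^{-1})^{-1},\qquad\ell=\psi^{\mathsf T}G'\psi/n.
$$

Let $\hat\Sigma''$ also include sample $n'$. The Sherman–Morrison formula, exchangeability and concavity give

$$
n'\,\mathbb E\phi(\ell(x_{n'}))\le\mathbb E\operatorname{Tr}\phi(\Lambda^{1/2}\hat\Sigma''\Lambda^{1/2})\le V.
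$$

Thus $\mathbb E\phi(\ell(x_{n'}))\le\vartheta-\delta_0/2$.

Define $\ell_\le$ and $\ell_>$ like $\ell$, using $\psi_{\le L}$ and $\psi_{>L}$. Then

$$
\ell\ge\ell_\le/2-\ell_>,\qquad\int\ell_>\le C,\qquad\int\ell_\le\ge\operatorname{Tr}G'/n-C.
$$

By Lemma 4 and Markov's inequality, there is a constant $C_1$, independent of $\delta$, such that $\operatorname{Tr}G'\ge C_1n$ implies $\int\phi(\ell)\ge\vartheta-\delta_0/4$. Hence $\mathbb P(\operatorname{Tr}G'<C_1n)\ge\delta_0/4$.

Changing one sample changes $\operatorname{Tr}G'$ by at most $1/\delta$, so its variance is at most $n/\delta^2$. Therefore $\operatorname{Tr}G'\le2C_1n$ w.h.p.

**Step 3. The remaining samples.** Let $\mathcal E$ be the set of unit vectors with $\theta^{\mathsf T}\hat\Sigma'\theta+\|\theta\|_\Lambda^2\le\delta$. Unit vectors outside $\mathcal E$ already satisfy the desired bound, with a constant depending on $\delta$.

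Every $\theta\in\mathcal E$ has $\|\theta_{>L}\|^2\le C\delta$ and $\|\theta\|_{2\delta G'}\le1$. Moreover $\operatorname{Tr}(2\delta G')\le4\delta C_1n$. At least $\delta_0n/4$ samples are unused, and they are independent of $\mathcal E$. For a small enough constant $\delta$, Lemma 5 applies to them. It gives $\theta^{\mathsf T}\hat\Sigma_1\theta\ge c$ on $\mathcal E$, w.h.p. ∎

### E.3 Auxiliary lemmas

**Lemma 4.** *For each $\delta>0$ there is $c>0$, independent of $d$, with the following property. Every sum of squares $P$ of polynomials of degree at most $L$ satisfies $\tau(P\ge c\,\mathbb EP)\ge\vartheta-\delta$.*

*Proof.* Hypercontractivity gives $\|P\|_{L^2}\le3^L\,\mathbb EP$. By the Paley–Zygmund inequality, $\tau(P\ge c\,\mathbb EP)\ge(1-c)^29^{-L}$. This settles the hypercube.

On the sphere, let $x,x'$ be independent. Given the great circle through them, $x$ is uniform on that circle. On it, $P$ is a trigonometric polynomial of degree at most $2L$. Such polynomials with supremum norm one form a compact set, and each has finitely many zeros. So $\mathbb P(P(x)<2cP(x'))\to0$ as $c\to0$, uniformly in $P$ and $d$. This probability is at least $\tau(P<c\,\mathbb EP)\cdot9^{-L}/4$. ∎

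**Lemma 5** (Small-ball bound). *For each $K$ there is $c_K>0$ with the following property. Let $\mathcal E$ be a set of unit vectors with $\|\theta_{>K}\|^2\le1/2$ and $\|\theta\|_A\le1$, where $\operatorname{Tr}A\le c_Kn'$. For $n'$ independent points with law $\tau$, with probability at least $1-e^{-c_Kn'}$,*

$$
\inf_{\theta\in\mathcal E}\frac1{n'}\sum_i\theta(x_i)^2\ge c_K.
$$

*Proof.* Hölder's inequality gives

$$
\tfrac12\le\langle\theta,\theta_{\le K}\rangle\le\tfrac14+\|\theta_{\le K}\|_{L^4}\,\tau(|\theta|>1/4)^{1/4}.
$$

Hence $\mathbb E\min(|\theta|,1)\ge c'_K$ on $\mathcal E$, for some $c_K'>0$. By symmetrization and contraction, the empirical mean of $\min(|\theta|,1)$ has expected uniform deviation at most $4\sqrt{\operatorname{Tr}A/n'}$. The bounded differences inequality and Cauchy–Schwarz complete the proof. ∎

## F Technical background

**Hypercontractivity.** On the sphere and the hypercube, a polynomial $P$ of degree at most $K$ satisfies $\|P\|_{L^q}^2\le(q-1)^K\|P\|_{L^2}^2$ for $q\ge2$. This is due to Bonami and Beckner; see the last appendix of [MMM21].

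**Gegenbauer polynomials.** Normalize $Q_k$ on $[-1,1]$ by $Q_k(1)=1$. Lemma 1 of [MMM21] states that

$$
\psi_k(x)^{\mathsf T}\psi_k(x')=B_k\int Q_k(\langle x,gx'\rangle/d)\,\pi_d(\mathrm dg).\tag{22}
$$

This yields (2). For fixed $k$, we have $B_k\sim d^k/k!$. The coefficient of $u^j$ in $Q_k$ is $O(d^{-(k-j)/2})$, and the leading coefficient tends to one.

Under the conditions on $\sigma$ in Assumption 1(a),

$$
\xi_k^2B_k\to\mu_k^2/k!,\qquad\sum_k\xi_k^2B_k\to\sum_k\mu_k^2/k!.
$$

For polynomials this follows from convergence of moments. For general $\sigma$ on the sphere it follows from dominated convergence, since the density of $x^{(1)}$ is at most $Ce^{-(1-3/d)u^2/2}$.

On the sphere, $B_k$ is nondecreasing in $k$, so $\sup_{k>K}\xi_k^2=O(d^{-K-1})$. The Laplace integral is

$$
Q_k(u)=\mathbb E\big(u+\mathrm i\sqrt{1-u^2}\,\mathsf z\big)^k,
$$

where $\mathsf z$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^{d-1}$.

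**Product formula** [NP12]. For symmetric tensors $U$ and $U'$, the multiple Wiener integrals satisfy $\mathbb E\,I_k(U)^2=k!\|U\|_F^2$ and

$$
I_k(U)I_l(U')=\sum_{r\le\min(k,l)}r!\binom kr\binom lr I_{k+l-2r}(U\,\tilde\otimes_r\,U').
$$

Here $\tilde\otimes_r$ is the symmetrized contraction over $r$ indices.

**Sums of positive matrices** [Tro16]. Independent positive semidefinite $r\times r$ matrices $A_i$ satisfy

$$
\mathbb E\Big\|\sum_iA_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EA_i\Big\|_{\rm op}+C\log(2r)\,\mathbb E\max_i\|A_i\|_{\rm op}.\tag{23}
$$
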